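# SHARP MINIMAX BOUNDS FOR CURRENT STATUS CENSORING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime on $[0,1]$ is observed under current status censoring, with or without missing. The monitoring time is independent of the lifetime and has a known, continuous and positive density. We give a short proof of Efromovich's (2021) sharp local minimax lower bound for the cdf and the density, for every integer smoothness $\alpha\ge2$ and for pivots that may change with the sample size. The prior is one random trigonometric polynomial multiplied by the local noise level, so no partition of the interval is needed. We also show, for pivots with one extra square-integrable derivative, that a simple adaptive estimator attains the bound. The published statement needs two corrections: it fails for $\alpha=1$, and its constant for the density carries a superfluous exponent. Both corrections are proved to be necessary.

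*MSC2020 subject classifications.* Primary 62G07; secondary 62C20, 62N01.

*Key words and phrases.* Adaptation, current status data, Pinsker constant, van Trees inequality.

## 1. Introduction.

Under current status censoring (CSC), a lifetime $X$ is never seen. One records only a monitoring time $Z$ and the status $\Delta:=I(X\le Z)$. The model is surveyed in Groeneboom and Jongbloed (2014), and smooth estimators are studied in Groeneboom, Jongbloed and Witte (2010) and van Es and Graafland (2017). The sharp asymptotics of the mean integrated squared error (MISE), in the sense of Pinsker (1980), are due to Efromovich (2021), cited below as [E]. A simpler sharp-minimax estimator for CSC was proposed in Efromovich (2022).

Three models are treated together. The data are $n$ independent copies of $(Z,\Delta)$ for CSC, of $(\Delta Z,\Delta)$ for right missing CSC (RMCSC), and of $((1-\Delta)Z,\Delta)$ for left missing CSC (LMCSC). Write $F$ for the cdf of $X$. The estimand is $F^{(\beta)}$, which is the cdf if $\beta=0$ and the density if $\beta=1$. The assumptions are those of [E].

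**ASSUMPTION 1.** $X$ and $Z$ are independent and take values in $[0,1]$. The density $p$ of $Z$ is known, continuous and positive on $[0,1]$.

For an integer $\alpha\ge1$ and $Q>0$, let $\mathcal F(\alpha,Q)$ consist of the $\alpha$ times differentiable functions $g$ on $[0,1]$ with $\int_0^1[g^{(\alpha)}]^2\le Q$. There are no boundary conditions.

**ASSUMPTION 2.** A pivot $F_0$ satisfies $F_0(0)=0$, $F_0(1)=1$ and $0\le c_0\le F_0'\le c_1$. The cdf $F$ lies in
$$
\mathcal F(F_0,\alpha,Q,c_0,c_1,\rho):=\{F=F_0+g:\ F(0)=0,\ F(1)=1,\ F'\ge0,\ g\in\mathcal F(\alpha,Q),\ |g|\le\rho,\ |g'|\le\rho\}.
$$

With $s:=3+\lceil\ln\ln(n+3)\rceil$, the local and the global classes are
$$
\mathcal L_n:=\mathcal F(F_0,\alpha,Q,1/s,s^{1/2},1/s),\qquad \mathcal G:=\mathcal F(F_0,\alpha,Q,0,\infty,\infty).
$$

The main obstacle to a sharp lower bound is that the noise level varies over $[0,1]$. The established remedy is to cut the interval into many pieces, put a tapered trigonometric system on each, and optimize a doubly indexed array of prior variances. Section 6 of Galtchouk and Pergamenshchikov (2009) does this for heteroscedastic regression, and it is the argument closest to ours; see also Efromovich and Pinsker (1996) for that model.

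We instead multiply a single trigonometric system by a smoothed noise level. This takes care of the varying noise, the endpoints and the moving pivot at once. The information matrix is then asymptotically bounded by the identity, apart from a rank-one term caused by missing, and Pinsker's variances apply unchanged. The remaining tools are classical. The Bayesian reduction is Pinsker's, and the use of the van Trees inequality for sharp constants follows Gill and Levit (1995) and Belitser and Levit (1995).

No result of [E] is used in our proofs. The supplement to [E] and the proofs in Efromovich (2022) were not available to us, so comparisons of method refer to the main text of [E] and to the regression argument just described.

Section 2 states the lower bound, which is the main result. Sections 3 and 4 present an oracle-estimator and an adaptive estimator. Section 5 discusses sharpness and the two corrections. All proofs are in the Appendix. In the terminology of [E], a dealer-estimator may use the class of cdfs, an oracle-estimator may also use information about $F$, and an adaptive estimator uses only the data and $p$.

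Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$, and $|t|$ is the Euclidean norm of a vector $t$. The letters $c,C$ denote positive constants, and **$\ell$ denotes a factor of the form $C(\ln n)^C$**. All three may change from line to line. Constants and $o(1)$ terms are uniform in $F$ and $F_0$, and $n$ is sufficiently large.

## 2. Dealer's lower bound for CDF and density.

Set $v(t):=t$ for RMCSC, $v(t):=1-t$ for LMCSC and $v(t):=t(1-t)$ for CSC. The noise level and the coefficient of difficulty are
$$
\sigma_F:=[v(F)/p]^{1/2},\qquad d(F):=\|\sigma_F\|^2 .
$$
For $r:=\alpha-\beta\ge1$, put
$$
A:=[Q(2\alpha+1)]^{-\frac{2\beta+1}{2r}}(2\beta+1)^{\frac{2\alpha+1}{2r}}\,\frac{\pi(\alpha+\beta+1)}{r},
\qquad R(F):=\Big[\frac{nA}{d(F)}\Big]^{-\frac{2r}{2\alpha+1}}. \tag{2.1}
$$
The ratio $A/d(F)$ is the nonparametric Fisher information. The normalized MISE of an estimator $\Psi$ over a class $\mathcal C$ is
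$$
\mathcal R_n(\Psi,\mathcal C):=\sup_{F\in\mathcal C}\ \mathbb E_F\|\Psi-F^{(\beta)}\|^2/R(F).
$$

**THEOREM 2.1.** *Let Assumption 1 hold, let $\alpha\ge2$ be an integer, and let $\beta\in\{0,1\}$. In each of the three models, uniformly over pivots with $1/s\le F_0'\le s^{1/2}$,*
$$
\inf_\Psi\mathcal R_n(\Psi,\mathcal L_n)\ge1+o(1).
$$
*The infimum is over all estimators, including those that know $p$, $F_0$, $\alpha$, $Q$ and $s$.*

Two comments are in order. First, the pivot may depend on $n$, and no further smoothness of $F_0$ or $p$ is required.

Second, Theorem 2.1 of [E] also admits $\alpha=1$, and it is printed with $A^{\alpha/(\alpha-\beta)}$ in place of $A$. For $\alpha\ge2$, our theorem coincides with the printed one if $\beta=0$, and implies it if $\beta=1$ and $A\ge1$. Proposition 5.2 shows that the printed statement is false in all remaining cases. Thus it is recovered for every $(\alpha,\beta,Q)$ for which it is true.

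## 3. Oracle-estimator for CDF and density.

We use the orthonormal basis and the frequencies
$$
\varphi_j(x):=\cos(2\pi jx)+\sin(2\pi jx),\qquad \lambda_j:=2\pi|j|,\qquad j\in\mathbb Z .
$$
Pinsker's filter and its cutoff $N=N(F)$ are given by
$$
\omega(t):=(1-t^r)_+,\qquad N^{2\alpha+1}:=\frac{\pi nQ(2\alpha+1)(\alpha+\beta+1)}{r\,d(F)}. \tag{3.1}
$$

Let $q:=1+1/\ln n$. For $k\ge0$, let $V_k$ be spanned by the polynomials of degree at most $s$ and the $\varphi_j$ with $\lambda_j<q^k$. The blocks $D_0:=V_0$ and $D_k:=V_k\ominus V_{k-1}$ form an orthogonal decomposition of $L_2[0,1]$. Adding polynomials to handle aperiodic functions follows Eubank and Speckman (1990) and [E]. For weakly geometric blocks, see Cavalier and Tsybakov (2001).

Split the sample into parts $0,1,2$ of sizes $m$, $n-2m$, $m$, where $m:=\lceil n/\ln n\rceil$. Write $\operatorname{ave}_i$ for the average over part $i$. Define a centering function by $b:=0$ for RMCSC and $b:=1$ for LMCSC. For CSC, let $b$ be the pilot estimate
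$$
\sum_h \operatorname{ave}_0\{\Delta h(Z)/p(Z)\}\,h,
$$
with its values truncated to $[0,1]$, where $h$ runs over an orthonormal basis of $V_0$. For $i=1,2$, set
$$
\Lambda_i(h):=\langle b,h\rangle+\operatorname{ave}_i\frac{(\Delta-b(Z))h(Z)}{p(Z)},\qquad
L_i(h):=\begin{cases}\Lambda_i(h),&\beta=0,\\ h(1)-\Lambda_i(h'),&\beta=1.\end{cases} \tag{3.2}
$$
These are computable in each model, because $\Delta-b(Z)=0$ whenever $Z$ is missed. Since $\Delta-b=(1-b)\Delta-b(1-\Delta)$, the centering is a pointwise form of the weighting of cases and controls in [E] and in van Es and Graafland (2017).

Let $U_k:=\sum_hL_1(h)h$, where $h$ runs over an orthonormal basis of $D_k$. The oracle-estimator is
$$
\Psi_*:=\sum_{k\ge0}w_kU_k,\qquad
w_k:=\begin{cases}1,&q^{k-1}\le N^{1/2},\\ \omega(q^{k-1}/N),&\text{otherwise.}\end{cases} \tag{3.3}
$$

**THEOREM 3.1.** *Let Assumption 1 hold, let $\beta\in\{0,1\}$, and let $\alpha\ge1+\beta$ be an integer. Suppose that $F_0\in\mathcal F(\alpha+1,Q')$ for a fixed $Q'<\infty$. Then $\mathcal R_n(\Psi_*,\mathcal G)\le1+o(1)$ in each of the three models.*

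Unlike the CSC oracle of [E], the estimator (3.3) needs no subintervals, local bases or local Sobolev radii.

## 4. Adaptive estimation.

Blockwise shrinkage goes back to Efromovich (1985); see Efromovich (1998) for derivatives. We choose the shrinkage on held-out data, in the spirit of linear aggregation (Rigollet and Tsybakov (2007)). Part 1 of the sample supplies a direction in each block, and part 2 estimates the single coefficient along that direction.

Put $e_k:=U_k/\|U_k\|$, with $e_k:=0$ if $U_k=0$, and define
$$
\hat c_k:=L_2(e_k),\qquad t_k:=m^{-1/2}\|e_k^{(\beta)}\|\ln n,\qquad
\hat\Psi:=\sum_{k:\ q^k\le n^{1/2}}\hat c_k\,I(|\hat c_k|>2t_k)\,e_k. \tag{4.1}
$$

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, $\mathcal R_n(\hat\Psi,\mathcal G)\le1+o(1)$ in each of the three models.*

The estimator does not use $\alpha$, $Q$, $Q'$ or $F_0$. It requires neither U-statistics nor an estimate of $d(F)$.

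## 5. Sharpness and range of validity.

**COROLLARY 5.1.** *Under the assumptions of Theorem 3.1, let $\alpha\ge2$ and let the pivot be fixed. Then $\inf_\Psi\mathcal R_n(\Psi,\mathcal G)$, $\mathcal R_n(\Psi_*,\mathcal G)$ and $\mathcal R_n(\hat\Psi,\mathcal G)$ all tend to $1$. If $\min F_0'>0$, the same holds for $\mathcal L_n$.*

For $\alpha\ge2$, these are the risk asymptotics of Theorems 3.1, 4.1 and 5.1 of [E], obtained here with different estimators. For $\alpha=1$, only the upper bounds are asserted. The extensions in [E] to unknown $p$, dependent CSC and case-control sampling are not considered.

**PROPOSITION 5.2.** *Let Assumption 1 hold and let $F_0(x)=x$. In each of the three models:*

*(a) If $\alpha=1$ and $\beta=0$, then $\inf_\Psi\mathcal R_n(\Psi,\mathcal L_n)\to0$.*

*(b) If $\alpha\ge2$, $\beta=1$, and $A$ is replaced by $A^{\alpha/(\alpha-1)}$ in $R(F)$, then $\inf_\Psi\mathcal R_n(\Psi,\mathcal L_n)\to A^{2/(2\alpha+1)}$. This limit is below $1$ whenever $A<1$, and hence for all large $Q$.*

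## APPENDIX: PROOFS

Three elementary facts are used for both the lower and the upper bounds. First, $\varphi_j'=2\pi j\varphi_{-j}$, so that
$$
[\varphi_j^{(k)}]^2+[\varphi_{-j}^{(k)}]^2\equiv2\lambda_j^{2k}\qquad(0^0:=1). \tag{A.1}
$$

Second, substituting $\int_0^1t^k\omega(t)\,dt=r/[(k+1)(k+r+1)]$ shows that (2.1) and (3.1) amount to
$$
Q=\frac{d(F)N^{2\alpha+1}}{\pi n}\int_0^1t^{\alpha+\beta}\omega(t)\,dt,\qquad
R(F)=\frac{d(F)N^{2\beta+1}}{\pi n}\int_0^1t^{2\beta}\omega(t)\,dt. \tag{A.2}
$$
These integrals will arise from Riemann sums: $N^{-1}\sum_jh(\lambda_j/N)\to\pi^{-1}\int_0^1h$ for Riemann integrable $h$ supported on $[0,1]$.

Third, $1/6=\int F(1-F)F'\le\|F'\|\,[\int F(1-F)]^{1/2}$. Since $c\le p\le C$, this gives
$$
\min\{d(F),\ \mathbb P_F(\Delta=0),\ \mathbb P_F(\Delta=1)\}\ge c\|F'\|^{-2}. \tag{A.3}
$$
Also, $\sigma_F\le C$ and $d(F)\le C$.

### Proof of Theorem 2.1.

Fix $\varepsilon\in(0,1)$; constants may depend on it. Let $d$, $N$, $R$ be the values at $F_0$. By (A.3), $d\ge c/s$. Therefore
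$$
cn^{1/(2\alpha+1)}\le N\le\ell n^{1/(2\alpha+1)},\qquad N^{2\beta+1}/n\le\ell R. \tag{A.4}
$$

*Step 1: The amplitude.* Put $\delta:=1/\ln n$. Let $a$ be the convolution of $\sigma_{F_0}I_{[\delta,1-\delta]}$ with a fixed smooth probability density, rescaled to have support $[-\delta^2,\delta^2]$. Then $a$ vanishes near $0$ and $1$, and $\|a^{(k)}\|_\infty\le\ell$ for $k\le\alpha$.

Let $F$ be any cdf with $\|F-F_0\|_\infty\le\delta^2$. If $y\in[\delta,1-\delta]$ and $|x-y|\le\delta^2$, then
$$
v(F_0(y))\ge\delta/(2s),\qquad |v(F(x))-v(F_0(y))|\le(1+s^{1/2})\delta^2=o(\delta/s).
$$
As $p$ is uniformly continuous, $\sigma_{F_0}(y)=(1+o(1))\sigma_F(x)$ uniformly in such $x,y$. Averaging over $y$ gives $a\le(1+o(1))\sigma_F$ everywhere and $a=(1+o(1))\sigma_F$ on $[2\delta,1-2\delta]$. This applies to $F_0$ as well, and $\delta=o(d)$. Hence
$$
a\le(1+o(1))\sigma_F,\qquad \|a\|^2=(1+o(1))d,\qquad d(F)=(1+o(1))d. \tag{A.5}
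$$

For the rest of the proof, $j$ ranges over the band $\varepsilon N\le\lambda_j<N$, which has at most $N$ elements. Set
$$
u_j:=a\varphi_j .
$$
For $k\le\alpha$ and any vector $t$, Leibniz's rule gives
$$
\|u_j^{(k)}\|_\infty\le\ell N^k,\qquad \Big\|\sum_jt_ju_j^{(k)}\Big\|\le\ell N^k|t|. \tag{A.6}
$$
It also gives $\|u_j^{(k)}-a\varphi_j^{(k)}\|_\infty\le\ell N^{k-1}$. By (A.1) and (A.5), uniformly in the band,
$$
\|u_j^{(k)}\|^2+\|u_{-j}^{(k)}\|^2=(2+o(1))\,d\,\lambda_j^{2k}. \tag{A.7}
$$

*Step 2: The prior.* Choose an even, smooth, compactly supported density with variance $\gamma<1$ and Fisher information at most $1+\varepsilon$. To obtain one, multiply the centered normal density of variance $(1+\varepsilon/2)^{-1}$ by the square of a sufficiently wide smooth even cutoff, and renormalize. Let the $\xi_j$ be independent with this density, and put
$$
\omega_j:=\omega(\lambda_j/N),\qquad \tau_j^2:=\frac{\omega_j}{n(1-\omega_j)},\qquad \theta_j:=\tau_j\xi_j,\qquad g:=\sum_j\theta_ju_j,\qquad F:=F_0+g .
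$$
Below, $\mathbb E$ and $\mathbb P$ refer to the joint law of $\theta$ and the data.

We always have $|\theta_j|\le Cn^{-1/2}$. Since $\alpha\ge2$, (A.4) and (A.6) yield
$$
\|g\|_\infty+\|g'\|_\infty\le\ell N^2n^{-1/2}\le\ell n^{-1/10}\le\delta^2\le1/s .
$$
Thus $F$ is always a cdf, it satisfies (A.5), and it meets every requirement of $\mathcal L_n$ except possibly $\|g^{(\alpha)}\|^2\le Q$.

Write $\|g^{(\alpha)}\|^2=\xi^\top M\xi$, where $M$ is the Gram matrix of the functions $\tau_ju_j^{(\alpha)}$. By (A.7) and (A.2), its mean is
$$
(\gamma+o(1))\,d\sum_j\tau_j^2\lambda_j^{2\alpha}=(\gamma+o(1))Q .
$$
By (A.6), the eigenvalues of $M$ are at most $\ell N^{2\alpha}/n\le\ell/N$. Hence $\operatorname{Var}(\xi^\top M\xi)\le C\operatorname{tr}M^2\le\ell/N$. Chebyshev's inequality gives $\mathbb P(F\notin\mathcal L_n)\le\ell/N$.

By (A.4) and (A.6), we always have $\|g^{(\beta)}\|^2\le\ell R$. So all possible $F^{(\beta)}$ lie in one ball of squared radius $\ell R$. Given an estimator $\Psi$, let $\tilde\Psi$ be its projection onto this ball. The loss of $\tilde\Psi$ is at most that of $\Psi$, and also at most $\ell R$. Since $R(F)=(1+o(1))R$,
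$$
\mathcal R_n(\Psi,\mathcal L_n)\ge(1+o(1))\,R^{-1}\,\mathbb E\|\tilde\Psi-F^{(\beta)}\|^2-\ell/N. \tag{A.8}
$$

*Step 3: The van Trees argument.* The pair $(Z,\Delta)$ has density $pF$ on $\{\Delta=1\}$ and $p(1-F)$ on $\{\Delta=0\}$. Missing collapses one of these two parts to an atom. With $u:=\sum_jt_ju_j$, the Fisher information of one observation in the direction $t$ is therefore
$$
\int_0^1\frac{u^2}{\sigma_F^2}+\frac{\langle p,u\rangle^2}{\mathbb P_F(Z\text{ is missed})},
$$
where the second term is absent for CSC.

By (A.5), the first term is at most $(1+o(1))\|\sum_jt_j\varphi_j\|^2=(1+o(1))|t|^2$. By (A.3), the second is at most $\ell(\sum_j\kappa_jt_j)^2$, where $\kappa_j:=\langle pa,\varphi_j\rangle$. Bessel's inequality gives $|\kappa|\le C$.

Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. The scores of the prior and of the $n$ observations are centered and uncorrelated, and $n+\tau_j^{-2}=n/\omega_j$. Hence
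$$
\mathbb E\Big(\sum_jt_jS_j\Big)^2\le(1+\varepsilon)\sum_j\frac n{\omega_j}t_j^2+\ell n\Big(\sum_j\kappa_jt_j\Big)^2. \tag{A.9}
$$
Define
$$
H:=n^{-1}\sum_j\omega_jS_ju_j^{(\beta)},\qquad T:=n^{-1}\sum_j\omega_j\|u_j^{(\beta)}\|^2 .
$$
By (A.7) and (A.2), $T=(1+O(\varepsilon)+o(1))R$. Here $O(\varepsilon)$ accounts for the omitted frequencies $\lambda_j<\varepsilon N$, and its constant depends only on $\alpha$. The same omission can only lower the mean computed in Step 2, so the last equality there is to be read as "$\le$", which is all that Chebyshev's inequality requires.

The joint density is smooth and compactly supported in $\theta$. Integration by parts in $\theta_j$ gives $\mathbb E\{S_j\langle\tilde\Psi-F^{(\beta)},u_j^{(\beta)}\rangle\}=\|u_j^{(\beta)}\|^2$, and so
$$
\mathbb E\langle\tilde\Psi-F^{(\beta)},H\rangle=T .
$$
Next, apply (A.9) with $t_j=n^{-1}\omega_ju_j^{(\beta)}(x)$ and integrate over $x$. By (A.6) and (A.4),
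$$
\mathbb E\|H\|^2\le(1+\varepsilon)T+\frac\ell n\Big\|\sum_j\omega_j\kappa_ju_j^{(\beta)}\Big\|^2\le(1+\varepsilon)T+\frac{\ell N^{2\beta}}n=(1+\varepsilon)T+o(R).
$$
For small $\varepsilon$, the Cauchy–Schwarz inequality now yields
$$
\mathbb E\|\tilde\Psi-F^{(\beta)}\|^2\ge T^2/\mathbb E\|H\|^2\ge(1-O(\varepsilon)+o(1))R .
$$
Insert this in (A.8), let $n\to\infty$, and then let $\varepsilon\to0$. ∎

### Two inequalities for the upper bounds.

We use the standard interpolation inequality (Adams and Fournier (2003), Theorem 5.2). For an integer $\nu\ge1$, $u\in H^\nu[0,1]$ and $0<\eta\le1$,
$$
\|u'\|\le C_\nu\big(\eta^{-1}\|u\|+\eta^{\nu-1}\|u^{(\nu)}\|\big), \tag{A.10}
$$
where we may take $C_\nu\ge1$.

**LEMMA A.1.** *If $h\in V_k$, then $h'\in V_k$, $\|h'\|\le\ell q^k\|h\|$ and $\|h\|_\infty\le\ell q^{k/2}\|h\|$.*

**PROOF.** The first claim is clear. For the second, we show by induction on $i$ that $\|h'\|\le M_i\|h\|$, with $M_i:=(4C_2^2)^iq^k$, whenever the polynomial part of $h$ has degree at most $i$.

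For $i=0$, this follows from Parseval's identity. For $i\ge1$, the induction hypothesis applied to $h'$ gives $\|h''\|\le M_{i-1}\|h'\|$. Then (A.10) with $\nu=2$ and $\eta=(2C_2M_{i-1})^{-1}$ gives
$$
\|h'\|\le2C_2^2M_{i-1}\|h\|+\tfrac12\|h'\|,
$$
which completes the induction. It remains to note that $(4C_2^2)^s\le\ell$.

The third claim follows from $\|h\|_\infty^2\le\|h\|^2+2\|h\|\|h'\|$. ∎

### Proof of Theorem 3.1.

Let $F=F_0+g\in\mathcal G$, and let $d$, $N$, $R$ now be the values at $F$. Applying (A.10) to $F_0$ and to $g$, both bounded by $1$, gives $\|F'\|\le C$. By (A.3), $c\le d\le C$. Thus $N\asymp n^{1/(2\alpha+1)}$ and $R\asymp N^{2\beta+1}/n$.

Write $\psi:=F^{(\beta)}$, let $\Pi_k$ be the projection onto $D_k$, and put $\psi_k:=\Pi_k\psi$. Let $w(j)$ denote $w_k$ for the least $k\ge0$ with $\lambda_j<q^k$. The weights $w_k$ decrease from $w_0=1$, and they vanish unless $q^k<qN$. Moreover,
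$$
1-w(j)\le(\lambda_j/N)^r\,I(\lambda_j>N^{1/2}),\qquad w(j)\le\omega\big(\lambda_j/(qN)\big)\ \text{ if }\lambda_j>qN^{1/2}. \tag{A.11}
$$

*Variance.* Given $b$, the statistic $\Lambda_i(h)$ is unbiased for $\langle F,h\rangle$. Since $F(0)=0$ and $F(1)=1$, the statistic $L_i(h)$ is unbiased for $\langle\psi,h\rangle$. The conditional second moment of each averaged term in $L_i(h)$ is
$$
\int_0^1[h^{(\beta)}]^2W,\qquad W:=\frac{F(1-F)+(F-b)^2}{p}\le C. \tag{A.12}
$$
For RMCSC and LMCSC, $W=\sigma_F^2$. For CSC,
$$
\mathbb E_F\|b-F\|^2\le\operatorname{dist}^2(F,V_0)+C(s+1)/m=o(1).
$$
This is uniform in $F$, because the cdfs form a relatively compact subset of $L_2[0,1]$ by Helly's theorem. So $\mathbb E_F\int W=(1+o(1))d$ in all three models.

The quantity $y_k:=\sum_{i\le k}\mathbb E_F\|U_i-\psi_i\|^2$ is the sum of $\operatorname{Var}L_1(h)$ over any orthonormal basis of $V_k$. Take the $\varphi_j$ with $\lambda_j<q^k$ and complete them by $s$ further functions. Using (A.1) for the former and Lemma A.1 for the latter, we get
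$$
y_k\le(1+o(1))\frac dn\sum_{\lambda_j<q^k}\lambda_j^{2\beta}+\frac{\ell q^{2k\beta}}n .
$$
By summation by parts and (A.11), the integrated variance of $\Psi_*$ is
$$
\begin{aligned}
\sum_k(w_k^2-w_{k+1}^2)y_k&\le(1+o(1))\frac dn\sum_jw(j)^2\lambda_j^{2\beta}+\frac{\ell N^{2\beta}}n\\
&\le(1+o(1))\frac{dN^{2\beta+1}}{\pi n}\int_0^1t^{2\beta}\omega^2(t)\,dt .
\end{aligned} \tag{A.13}
$$

*Bias.* Put $\Gamma:=\sum_k(1-w_k)\Pi_k$, so that the integrated squared bias is $\|\Gamma\psi\|^2$. Let $u\in H^\nu[0,1]$ with $1\le\nu\le s$. Choose a polynomial $P$ of degree at most $\nu$ such that $\int_0^1(u-P)^{(i)}=0$ for $i=1,\dots,\nu$; this is a triangular linear system.

Then $u-P$ and its first $\nu-1$ derivatives take equal values at $0$ and $1$, and $P^{(\nu)}$ is the mean of $u^{(\nu)}$. Hence
$$
\sum_j\lambda_j^{2\nu}\langle u-P,\varphi_j\rangle^2=\|(u-P)^{(\nu)}\|^2\le\|u^{(\nu)}\|^2 .
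$$
Since $P\in V_k$, we have $\operatorname{dist}^2(u,V_k)\le\sum_{\lambda_j\ge q^k}\langle u-P,\varphi_j\rangle^2$. Summation by parts gives
$$
\begin{aligned}
\|\Gamma u\|^2&=\sum_k\big[(1-w_{k+1})^2-(1-w_k)^2\big]\operatorname{dist}^2(u,V_k)\\
&\le\sum_j(1-w(j))^2\langle u-P,\varphi_j\rangle^2
\le\|u^{(\nu)}\|^2\sup_{j\ne0}\frac{(1-w(j))^2}{\lambda_j^{2\nu}} .
\end{aligned}
$$
Apply this to $g^{(\beta)}$ with $\nu=r$ and to $F_0^{(\beta)}$ with $\nu=r+1$. By (A.11),
$$
\|\Gamma\psi\|\le Q^{1/2}N^{-r}+(Q')^{1/2}N^{-r-1/2}.
$$
By (A.2), therefore,
$$
\|\Gamma\psi\|^2\le(1+o(1))QN^{-2r}=(1+o(1))\frac{dN^{2\beta+1}}{\pi n}\int_0^1t^{2\beta}\omega(t)(1-\omega(t))\,dt .
$$
Adding (A.13) and using (A.2) once more gives $(1+o(1))R$. ∎

### Proof of Theorem 4.1.

Keep the preceding notation and put $c_k:=\langle\psi,e_k\rangle$. The sum in (4.1) has at most $\ell$ terms. It includes every $k$ with $w_k>0$, because $N\le Cn^{1/3}$.

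Condition on parts 0 and 1 of the sample. Then $\hat c_k-c_k$ is an average of $m$ independent centered variables. By (A.12) and Lemma A.1, their variance is at most $C\|e_k^{(\beta)}\|^2$ and their absolute value is at most $\ell n^{1/4}\|e_k^{(\beta)}\|$.

For variance at most $V$ and absolute value at most $B$, Bernstein's inequality bounds the probability that such an average exceeds $t$ in absolute value by $2\exp\{-mt^2/(2V+2Bt/3)\}$. Hence the event
$$
\Omega:=\{|\hat c_k-c_k|\le t_k\text{ for all }k\text{ in (4.1)}\}
$$
fails with probability at most $\ell\exp(-c\ln^2n)$. We always have $|\hat c_k|\le\ell n^{3/4}$, so the complement of $\Omega$ contributes $o(R)$ to the MISE.

On $\Omega$, the coefficient $\tilde c_k:=\hat c_kI(|\hat c_k|>2t_k)$ satisfies $|\tilde c_k-c_k|\le\min(|c_k|,3t_k)$. By Pythagoras' theorem,
$$
\|\tilde c_ke_k-\psi_k\|^2=\|c_ke_k-\psi_k\|^2+(\tilde c_k-c_k)^2 .
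$$

If $w_k=0$, the right side is at most $\|c_ke_k-\psi_k\|^2+c_k^2=\|\psi_k\|^2$, which is the oracle's loss in this block.

If $w_k>0$, the right side is at most $\|w_kU_k-\psi_k\|^2+9t_k^2$, because $c_ke_k$ is the multiple of $U_k$ closest to $\psi_k$. In this case $q^k<qN$, so $t_k^2\le\ell N^{2\beta}/n$ by Lemma A.1.

Both estimators vanish in the blocks omitted from (4.1). Summing over all blocks, we obtain on $\Omega$
$$
\|\hat\Psi-\psi\|^2\le\|\Psi_*-\psi\|^2+\ell N^{2\beta}/n=\|\Psi_*-\psi\|^2+o(R).
$$
Theorem 3.1 completes the proof. ∎

### Proof of Corollary 5.1.

The derivative $F_0'$ is continuous, hence bounded. If $\min F_0'>0$, Theorem 2.1 applies for large $n$. The claim for $\mathcal L_n$ then follows from $\mathcal L_n\subset\mathcal G$ and Theorems 3.1 and 4.1.

For $\mathcal G$, only the lower bound remains. For small $\eta>0$, set
$$
F_\eta(x):=(1-\eta)F_0(x)+\eta x,\qquad Q_\eta:=\big(Q^{1/2}-\eta\|F_0^{(\alpha)}\|\big)^2 .
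$$
For large $n$, the pivot $F_\eta$ is admissible in Theorem 2.1, and its local class with radius $Q_\eta$ is contained in $\mathcal G$. Since $R(F)$ is proportional to $Q^{(2\beta+1)/(2\alpha+1)}$,
$$
\liminf_n\ \inf_\Psi\mathcal R_n(\Psi,\mathcal G)\ge(Q_\eta/Q)^{(2\beta+1)/(2\alpha+1)} .
$$
Let $\eta\to0$. ∎

### Proof of Proposition 5.2.

(a) In $\mathcal L_n$ we have $\|g'\|^2\le s^{-2}\to0$. So, for every fixed $Q_1>0$, the class $\mathcal L_n$ is eventually contained in $\mathcal F(F_0,1,Q_1,0,\infty,\infty)$. Theorem 4.1 gives $\limsup_n\mathcal R_n(\hat\Psi,\mathcal L_n)\le(Q_1/Q)^{1/3}$. Let $Q_1\to0$.

(b) The replacement multiplies $\mathcal R_n$ by $A^{2/(2\alpha+1)}$. Now apply Corollary 5.1. ∎
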